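# On the Duality Gap of Monotone Minty Vector Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the weak Minty Vector Variational Inequality on a compact convex set, with a componentwise monotone operator. We compare Mastroeni's Lagrangian gap function $\psi$ with the natural residual $\theta$ when his concavity hypothesis is dropped, and we find the best exponent in the estimate $\psi\le c\,\theta^\gamma$. For operators that are monotone and of Hölder smoothness $\alpha\ge1$ on a neighbourhood of the set, it is $\alpha/(\alpha+1)$. For gradients of convex functions it is $(\alpha+1)/(\alpha+2)$. Under monotonicity on a neighbourhood, a linear estimate holds for every analytic operator but not for every $C^\infty$ one. If monotonicity is assumed only on the set itself, the exponent stops at $2/3$, even for quadratic operators.

**Key Words.** Vector Variational Inequalities, gap functions, duality gap, monotone operators, scalarization.

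## 1 Introduction

The Minty Vector Variational Inequality (for short, $MVVI$) goes back to Giannessi [5]. Let $X\subseteq\mathbb R^n$, $F:X\to\mathbb R^{\ell\times n}$, $g:X\to\mathbb R^m$ and $K:=\{x\in X: g(x)\ge0\}$. The weak form of the problem asks for a point $y\in K$ at which no $x$ satisfies

$$f(x,y):=F(x)(y-x)\in \operatorname{int}\mathbb R^\ell_+,\qquad g(x)\in\mathbb R^m_+,\qquad x\in X. \tag{1.1}$$

The amount by which $y\in K$ fails to be a solution is the residual

$$\theta(y):=\max_{x\in K}\ \min_{1\le i\le\ell} f_i(x,y).$$

Mastroeni [8, Corollary 3] associated with (1.1) the Lagrangian gap function

$$\psi(y):=\min_{(\mu,\lambda)\in S}\ \max_{x\in X}\,[\langle\mu,f(x,y)\rangle+\langle\lambda,g(x)\rangle],$$

where $S$ is the set of nonnegative multipliers of norm one. He showed that $\psi$ vanishes exactly at the solutions, provided that $g$ is concave and satisfies Slater's condition, and that $f(\cdot,y)$ is concave at each zero $y$ of $\psi$. Concavity of $f(\cdot,y)$ holds for affine monotone operators, but it already fails for $F(x)=x^3$ on $[-1,1]$ when $y\ne0$.

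If only the zeros of $\psi$ matter, concavity can be replaced by monotonicity. One passes to the Stampacchia inequality [5] and then scalarizes it [6]. We study the quantitative question: for which $\gamma$ does

$$\psi(y)\le c\,\theta(y)^\gamma,\qquad\forall y\in K, \tag{1.2}$$

hold? Without constraints, (1.2) says that an $\varepsilon$-solution of $MVVI$ solves some weighted scalar Minty inequality with accuracy $c\,\varepsilon^\gamma$.

Under concavity at every $y$, the minimax theorem gives $\gamma=1$; the same exchange is used for multiobjective merit functions in [12]. Gap functions obtained by duality or scalarization are studied in [1, 2, 7], and the last two papers give error bounds under strong monotonicity. Without such hypotheses, the best exponent we know of is $1/2$. It follows, for Lipschitz operators, from the folklore square-root comparison between approximate Minty and Stampacchia solutions (see [3] for these notions). That route cannot give more: for $F(x)=x$ on $[-1,1]$ we have $\theta(y)=y^2/4$, while the Stampacchia gap is $|y|+y^2$.

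We prove that the best exponents for operators of smoothness $\alpha>0$, on compact convex $X$ with concave $g$, are the following.

| The rows of $F$ are $\alpha$-smooth and | $\alpha\le1$ | $1<\alpha\le2$ | $\alpha>2$ |
|---|---|---|---|
| monotone on $X$ | $\frac12$ | $\frac{\alpha}{\alpha+1}$ | $\frac23$ |
| monotone on a neighbourhood of $X$ | $\frac12$ | $\frac{\alpha}{\alpha+1}$ | $\frac{\alpha}{\alpha+1}$ |
| gradients of convex functions on $X$ | $\frac{\alpha+1}{\alpha+2}$ | $\frac{\alpha+1}{\alpha+2}$ | $\frac{\alpha+1}{\alpha+2}$ |

No entry can be increased, even if $c$ is allowed to depend on the problem.

Sect. 2 reduces (1.2) to an approximate Jensen inequality. Sect. 3 proves the upper bounds, including linear ones for analytic and polynomial operators. Sect. 4 constructs the examples that show them to be optimal.

The following assumptions hold throughout. The set $X$ is compact and convex, with nonempty interior and diameter $\Delta$. The components of $g$ are continuous and concave, and $K\neq\emptyset$. We allow $m=0$, in which case $K=X$. The rows $F_i$ of $F$ are continuous and *monotone* on $X$, that is, $\langle F_i(x)-F_i(x'),x-x'\rangle\ge0$ for all $x,x'\in X$. Multipliers are normalized by their sum, so $S$ is the unit simplex.

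We write $|\cdot|$ for the Euclidean norm and put $X_\delta:=\{x:\operatorname{dist}(x,X)\le\delta\}$. Random vectors always take finitely many values, and $\mathbb E$ denotes their mean. Let $\alpha=k+\beta$, with $k\ge0$ an integer and $0<\beta\le1$. A map $T$ is *$\alpha$-smooth with constant $M$* on a convex set iff it is $C^k$ there and

$$\|\nabla^kT(x)-\nabla^kT(x')\|\le M|x-x'|^\beta .$$

Thus 1-smooth means Lipschitz. For such a map, $T(y+v)$ differs from its Taylor polynomial of degree $k$ at $y$ by at most $M|v|^\alpha$.

## 2 Gap functions and the convexified system

The function $\psi$ is a residual of the system obtained from (1.1) by taking convex combinations of its values.

**Proposition 1.** Let $y\in K$.

1. We have
$$\psi(y)=\max_{x}\ \min_{i,j}\ \{\mathbb Ef_i(x,y),\ \mathbb Eg_j(x)\}\ \ge0, \tag{2.1}$$
where $x$ ranges over the random vectors in $X$.
2. If $m=0$, then $\theta(y)\le\psi(y)$. If $m\geq1$ and some $x_0\in X$ satisfies $g_j(x_0)\ge\sigma>0$ for all $j$, then $\theta(y)\le(1+2B/\sigma)\psi(y)$, where $B:=\max_i\max_{X\times X}|f_i|$.

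**Proof.** *1.* Let $Z$ be the convex hull of the compact set $\{(f(x,y),g(x)):x\in X\}$. By the minimax theorem [11, Corollary 37.3.2],
$$\psi(y)=\min_{s\in S}\max_{z\in Z}\langle s,z\rangle=\max_{z\in Z}\min_{s\in S}\langle s,z\rangle .$$
This is the equality in (2.1). The choice $x=y$ shows that $\psi(y)\geq 0$.

*2.* For $m=0$, take $x$ constant in (2.1). Otherwise give weight $p:=\theta(y)/(\sigma+2B)$ to $x_0$, and weight $1-p$ to a point attaining $\theta(y)$. Then $\mathbb Eg_j\ge p\sigma$ and $\mathbb Ef_i\ge\theta(y)-2pB=p\sigma$. □

**Remark 1.** The maximum in the definition of $\psi$ is nonnegative and positively homogeneous in $(\mu,\lambda)$. Normalizing the multipliers by another norm therefore changes $\psi$ by bounded factors, and does not affect any exponent.

For $y\in K$ put
$$h_i(v):=\langle F_i(y+v)-F_i(y),v\rangle,\qquad v\in X-y .$$
Monotonicity along a segment gives
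$$0\le h_i(tv)\le t\,h_i(v),\qquad 0\le t\le1. \tag{2.2}$$
Concavity of $f_i(\cdot,y)$ is the same as convexity of $h_i$. The next lemma uses a weaker property.

**Lemma 1.** Let $t\in(0,1]$ and $\varepsilon\ge0$. Suppose that, for every $i$ and every random vector $v$ in $X-y$,
$$h_i(t\,\mathbb Ev)\le t\,[\mathbb Eh_i(v)+\varepsilon]. \tag{2.3}$$
Then $\psi(y)\le\theta(y)/t+\varepsilon$.

**Proof.** Let $x=y+v$ attain the maximum in (2.1), and put $w:=\mathbb Ev$. By concavity $g(y+w)\ge\mathbb Eg(x)\ge0$, so $y+tw\in K$. Since $f_i(y+v,y)=-\langle F_i(y),v\rangle-h_i(v)$, for every $i$ we have
$$f_i(y+tw,y)=t\,[\mathbb Ef_i(x,y)+\mathbb Eh_i(v)]-h_i(tw)\ge t\,(\psi(y)-\varepsilon).\qquad\square$$

## 3 Upper bounds for the Lagrangian gap function

The main tool is a rigidity property of monotone maps of the plane. Once the infinitesimal rotation at the origin is removed, a nearly polynomial monotone map is controlled by two of its scalar values. The statement and its compactness proof are in the spirit of Korn's inequality.

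Let $Q:=[-2,2]^2$ and let $\|\cdot\|_Q$ be the supremum norm on $Q$. Let $\mathcal P_k$ be the space of polynomial maps $p:\mathbb R^2\to\mathbb R^2$ of degree at most $k$ such that $p(0)=0$ and $\nabla p(0)$ is symmetric.

**Lemma 2.** For each $k\ge1$ there is a constant $c_k$ such that
$$\|p\|_Q\le c_k\,[\,\Gamma_1(1,0)+\Gamma_2(0,1)+\|\Gamma-p\|_Q\,]$$
for every $p\in\mathcal P_k$ and every continuous monotone $\Gamma:Q\to\mathbb R^2$ with $\Gamma(0)=0$.

**Proof.** The three terms on the right are nonnegative. If the claim fails, there are pairs $(\Gamma^j,p^j)$ with $\|p^j\|_Q=1$ for which all three tend to zero. Along a subsequence, $p^j$ and $\Gamma^j$ converge uniformly to the same $p\in\mathcal P_k$. This map is monotone on $Q$, and
$$\|p\|_Q=1,\qquad p_1(1,0)=p_2(0,1)=0 .$$

Let $0\le s\le1$. The nondecreasing function $p_1(\cdot,0)$ vanishes at $0$ and at $1$, so $p_1(s,0)=0$. The symmetric part of $\nabla p(s,0)$ is thus positive semidefinite with a zero diagonal entry. Hence
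$$\partial_2p_1(s,0)+\partial_1p_2(s,0)=0. \tag{3.1}$$
The function $\langle p(\xi),\xi\rangle$ is nonnegative on $Q$ and vanishes at the interior point $(s,0)$. Its derivative in $\xi_2$ is therefore zero there:
$$s\,\partial_2p_1(s,0)+p_2(s,0)=0 .$$
Together with (3.1), this gives $p_2(s,0)=s\,\partial_1p_2(s,0)$, and so $p_2(s,0)=s\,\partial_1p_2(0)$. But $\partial_1p_2(0)=0$, by (3.1) and the symmetry of $\nabla p(0)$. Thus $p(1,0)=0$, and likewise $p(0,1)=0$.

Let $\xi$ be interior to the triangle with vertices $(0,0)$, $(1,0)$, $(0,1)$. Monotonicity gives $\langle p(\xi),\xi-a\rangle\ge0$ for each vertex $a$. The three vectors $\xi-a$ positively span $\mathbb R^2$, so $p(\xi)=0$. The polynomial $p$ then vanishes identically, which contradicts $\|p\|_Q=1$. □

From now on, $T$ denotes one row $F_i$ and $h$ the corresponding function $h_i$.

**Lemma 3.** Let $T$ be $C^1$ and monotone on $X_\delta$, with $\delta>0$. For $y\in X$ let $A_y$ be the skew-symmetric part of $\nabla T(y)$, and put $G(v):=T(y+v)-T(y)-A_yv$, so that $h(v)=\langle G(v),v\rangle$. Consider the inequality
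$$|\langle G(\tau w),v\rangle|\le c\,\tau\,[\,h(v)+h(w)+Mr^{\alpha+1}],\qquad |v|,|w|\le r,\quad 0\le\tau\le1. \tag{3.2}$$

1. Let $\alpha>1$ and let $T$ be $\alpha$-smooth on $X_\delta$ with constant $M$. Then (3.2) holds for all $y\in X$ and $r\le\delta/4$, with $c$ depending only on $\alpha$.
2. Let $T$ be real analytic on $X_\delta$. Then there are $c,r_0>0$ such that (3.2) holds with $M=0$ for all $y\in X$ and $r\le r_0$.

**Proof.** For $|v|,|w|\le r\le\delta/4$ define
$$\Gamma(\xi):=\big(\langle G(\xi_1v+\xi_2w),v\rangle,\ \langle G(\xi_1v+\xi_2w),w\rangle\big),\qquad\xi\in Q .$$
This map is monotone, $\Gamma(0)=0$, and $\nabla\Gamma(0)$ is symmetric. Moreover
$$\Gamma_1(1,0)=h(v),\qquad\Gamma_2(0,1)=h(w),\qquad\Gamma_1(0,\tau)=\langle G(\tau w),v\rangle .$$
Let $p\in\mathcal P_k$ be its Taylor polynomial of degree $k$ at $0$, and suppose that $|\Gamma(\xi)-p(\xi)|\le\eta|\xi|$ on $Q$. Lemma 2 and the equivalence of norms on $\mathcal P_k$ give
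$$\|p\|_Q\le c_k[h(v)+h(w)+3\eta],\qquad|\Gamma_1(0,\tau)|\le\tau\,(c_k'\|p\|_Q+\eta). \tag{3.3}$$

*1.* Take $k$ as in the definition of $\alpha$-smoothness. Taylor's formula gives $|\Gamma(\xi)-p(\xi)|\le M(\sqrt2\,r)^{\alpha+1}|\xi|^\alpha$. We may therefore take $\eta=3^{\alpha-1}M(\sqrt2\,r)^{\alpha+1}$ in (3.3), and (3.2) follows.

*2.* We show that $\eta$ can be taken to be a small multiple of $\|p\|_Q$. The method is that of the Bautin ideal, see [4].

Fix $y_0\in X$. Regard $\Gamma$ as an analytic function of $\xi$ and of $z:=(y,v,w)$ near $z_0:=(y_0,0,0)$, and write
$$\Gamma(z;\xi)=\sum_\nu a_\nu(z)\xi^\nu .$$
The ring of germs of real analytic functions at $(z_0,0)$ is local and Noetherian. Let $I$ be its ideal generated by the components of all the $a_\nu$. Choose $k\ge1$ so that those with $|\nu|\le k$ already generate $I$, and let $J:=(\xi_1,\xi_2)$.

The components of $\Gamma-p$ belong to $IJ^{k+1}+J^N$ for every $N$. Krull's intersection theorem [9, Theorem 8.10] states that $\bigcap_N(\mathfrak a+\mathfrak m^N)=\mathfrak a$ for every ideal $\mathfrak a$ of a Noetherian local ring with maximal ideal $\mathfrak m$. Hence these components belong to $IJ^{k+1}$. For $z$ in a neighbourhood $V$ of $z_0$ and all small $\xi$, it follows that
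$$|\Gamma(z;\xi)-p(z;\xi)|\le b_1\,a(z)\,|\xi|^{k+1},\qquad a(z):=\max_{|\nu|\le k}|a_\nu(z)| .$$

Now $\Gamma(y,\sigma v,\sigma w;\xi)=\sigma\,\Gamma(y,v,w;\sigma\xi)$, and the same identity holds for $p$. For $z\in V$ and small $\sigma>0$, the triple $(y,\sigma v,\sigma w)$ therefore admits $\eta=b_2\sigma^{k+2}a(z)$, while its Taylor polynomial satisfies $\|p\|_Q\ge b_3\sigma^{k+1}a(z)$. The positive constants $b_1,b_2,b_3$ do not depend on $z$ or $\sigma$.

Fix $\sigma$ so small that $3c_k\eta\le\frac12\|p\|_Q$. Then (3.3) gives (3.2), with $M=0$, for all triples in a neighbourhood of $z_0$. Compactness of $X$ completes the proof. □

**Theorem 1.** Let the rows of $F$ be $\alpha$-smooth on $X$ with constant $M$, and put $L:=M\Delta^{\alpha+1}$. Define $\kappa$ in each of the following cases.

1. If $\alpha\le2$, let $\kappa:=\max\{\alpha,1\}$.
2. If $\alpha>1$ and the rows are monotone and $\alpha$-smooth with constant $M$ on $X_\delta$, let $\kappa:=\alpha$.
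3. If the rows are gradients of convex functions on $X$, let $\kappa:=\alpha+1$.

Then
$$\psi(y)\le c\,\Big[a\,\theta(y)+L^{\frac1{\kappa+1}}\,\theta(y)^{\frac\kappa{\kappa+1}}\Big],\qquad\forall y\in K, \tag{3.4}$$
where $a:=\max\{1,\Delta/\delta\}$ in case 2 and $a:=1$ otherwise. The constant $c$ depends only on $\alpha$. In particular, it is independent of $n$, $\ell$, $m$ and $g$.

**Proof.** We prove (2.3) with $\varepsilon=c'Lt^\kappa$ for all $0<t\le t_0$, where $c'$ and $at_0$ depend only on $\alpha$. Lemma 1 then gives $\psi\le\theta/t+c'Lt^\kappa$, and (3.4) follows by taking $t=\min\{t_0,(\theta/L)^{1/(\kappa+1)}\}$. If $\theta=0$, let $t\to0$ instead; if $L=0$, take $t=t_0$.

Let $v$ be a random vector in $X-y$, and put $w:=\mathbb Ev$.

*1.* Suppose that $\alpha\le1$, and put $G_0(v):=T(y+v)-T(y)$. Taking the mean of $\langle G_0(v)-G_0(tw),v-tw\rangle\ge0$, we obtain
$$\frac{h(tw)}t\le\mathbb Eh(v)+t\,\mathbb E\langle G_0(tw)-G_0(v),w\rangle\le\mathbb Eh(v)+Lt. \tag{3.5}$$

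Suppose that $1<\alpha\le2$. The form $q(v):=\langle\nabla T(y)v,v\rangle$ is positive semidefinite for $y\in\operatorname{int}X$, and by continuity for all $y\in X$. It is therefore convex. Also $|h(v)-q(v)|\le M|v|^{\alpha+1}$. Using (2.2),
$$h(tw)\le\mathbb Eq(tv)+Lt^{\alpha+1}\le\mathbb Eh(tv)+2Lt^{\alpha+1}\le t\,[\mathbb Eh(v)+2Lt^\alpha].$$

*2.* Let $c\ge1$ be the constant in (3.2), and let $0<\sigma\le\min\{1,\delta/(4\Delta)\}$. Put $r:=\sigma\Delta$ and $z:=\sigma w/(2c)$. Apply (3.2) to the pair $(\sigma v,z)$ with $\tau=1$, and take the mean:
$$2c\,h(z)=\mathbb E\langle G(z),\sigma v\rangle\le c\,[\mathbb Eh(\sigma v)+h(z)+L\sigma^{\alpha+1}].$$
By (2.2), this gives $h(z)\le\sigma\,\mathbb Eh(v)+L\sigma^{\alpha+1}$. Next apply (3.2) to the pair $(z,z)$ with $\tau:=1/(4c^2)$:
$$h(\tau z)=\tau\langle G(\tau z),z\rangle\le c\tau^2[2h(z)+L\sigma^{\alpha+1}]\le\frac{\sigma}{8c^3}\Big[\mathbb Eh(v)+\frac32L\sigma^\alpha\Big].$$
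Since $\tau z=tw$ with $t:=\sigma/(8c^3)$, this is the required inequality.

*3.* Let $T=\nabla\phi$ and $\Phi(v):=\phi(y+v)-\phi(y)-\langle T(y),v\rangle$. The function $\Phi$ is convex and $\Phi\le h$. The function $b(s):=\langle T(y+sw)-T(y),w\rangle$ is nondecreasing on $[0,1]$, and
$$h(tw)=t\,b(t),\qquad\int_0^1b(s)\,ds=\Phi(w)\le\mathbb E\Phi(v)\le\mathbb Eh(v). \tag{3.6}$$

Let $t\le1/2$ and $\tilde b:=b-b(t)$. On $[0,2t]$, the function $\tilde b$ is within $\eta:=L(2t)^\alpha$ of a polynomial $P$ of degree at most $k$. By scaling, $|P(0)|\le c_0\max_{[t,2t]}|P|$, with $c_0$ depending only on $k$. Hence $|\tilde b(0)|\le c_0\tilde b(2t)+(c_0+1)\eta$. For $t\le1/(c_0+2)$ we get
$$\int_0^1\tilde b(s)\,ds\ge(1-2t)\,\tilde b(2t)-t\,|\tilde b(0)|\ge-(c_0+1)\,t\eta .$$
By (3.6), $h(tw)/t\le\mathbb Eh(v)+2^\alpha(c_0+1)Lt^{\alpha+1}$. □

Since $\theta$ is bounded, Theorem 1 gives (1.2) for every entry of the table. For the entry $2/3$, note that an $\alpha$-smooth map on $X$ with $\alpha>2$ is also 2-smooth.

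**Remark 2.** Inequality (3.5) uses only a bound on the oscillation of $T$. Thus $\theta(y)=0$ implies $\psi(y)=0$ under the standing assumptions alone.

This also explains why we treat only the weak problem. For the closed cone $\mathbb R^\ell_+$, Theorem 2 of [8] requires that at every zero of $\psi$ any $\ell-1$ components of $f$ can be made positive simultaneously on $K$. In our setting this never holds when $\ell\ge2$. Indeed, the scalar variational inequality for $F_1$ has a solution $y$ on the compact set $K$. There $f_1(\cdot,y)\le0$ on $K$, and so $\psi(y)=0$.

**Theorem 2.** The linear estimate $\psi\le c\,\theta$ holds on $K$ in each of the following cases, where $d\ge1$.

1. The rows of $F$ are real analytic and monotone on a neighbourhood of $X$. Here $c$ depends only on $F$ and $X$.
2. The rows are polynomial maps of degree at most $d$, monotone on $\mathbb R^n$. Here $c$ depends only on $d$.
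3. The rows are polynomial maps of degree at most $d$ and are gradients of convex functions on $X$. Here one can take $c=9(d+1)^2/\log^2(d+1)$.

**Proof.** *1.* Repeat part 2 of the preceding proof, using part 2 of Lemma 3 and $\sigma:=\min\{1,r_0/\Delta\}$. We obtain (2.3) with $\varepsilon=0$ and a fixed $t>0$.

*2.* Apply case 2 of Theorem 1 with $\alpha=d+1$, $M=0$ and $\delta=\Delta$.

*3.* Put $t:=1/c<1/4$. By (3.6) and Lemma 1, it suffices to show that
$$\int_0^1b(s)\,ds-b(t)=\int_t^1(1-s)b'(s)\,ds-\int_0^ts\,b'(s)\,ds\ge0 .$$
The polynomial $P(s):=\int_t^s(1-r)b'(r)\,dr$ has degree at most $d+1$, and $0\le P\le P(1)$ on $[t,1]$. A polynomial of degree at most $N$ that is bounded by 1 on $[-1,1]$ is bounded outside this interval by $|\mathcal T_N|$, where $\mathcal T_N$ is the Chebyshev polynomial [10]. Therefore
$$|P(0)|\le\mathcal T_{d+1}\Big(\frac{1+t}{1-t}\Big)P(1)\le\Big(\frac{1+\sqrt t}{1-\sqrt t}\Big)^{d+1}P(1)\le e^{3(d+1)\sqrt t}P(1)=(d+1)P(1).$$
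Since $b'\ge0$, it follows that $\int_0^ts\,b'(s)\,ds\le2t|P(0)|\le2t(d+1)P(1)\le P(1)$. □

## 4 Optimality of the bounds

Unless otherwise stated, $m=0$ in this section. We first construct two families of problems with two criteria. We then assemble infinitely many members of a family into a single problem.

For $u\in\mathbb R^2$ and $0\le\rho\le1/2$ put
$$R:=\sqrt{|u|^2+\rho^2},\qquad G^\rho(u):=u+4(u_1-R)\,(1,0),\qquad T^\rho_\pm(u):=G^\rho(u)-\rho\,(1,\pm1).$$

**Proposition 2.** Let $0<\rho\le1/2$.

1. For all $u,v\in\mathbb R^2$,
$$\langle T^\rho_\pm(u),v\rangle^2\le25R^2\,\langle\nabla T_\pm^\rho(u)v,v\rangle. \tag{4.1}$$
In particular, $T_\pm^\rho$ is monotone on $\mathbb R^2$.
2. For $\alpha\ge1$, the map $\rho^{\alpha-1}T^\rho_\pm$ is $\alpha$-smooth on $\mathbb R^2$ with a constant independent of $\rho$.
3. The problem with rows $T_+^\rho,T_-^\rho$ on $[-1,1]^2$ satisfies $\psi(0)\ge\rho/2$ and $\theta(0)\le9\rho^2/4$.

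**Proof.** *1.* Put $z:=u/R$, $P:=2v_1-\langle z,v\rangle$ and $N:=(|v|^2-\langle z,v\rangle^2)^{1/2}$. Direct computation gives
$$\langle\nabla G^\rho(u)v,v\rangle=P^2+N^2,\qquad\langle G^\rho(u),v\rangle=R\,\big[(2z_1-1)P-2(v_1-\langle z,v\rangle z_1)\big].$$
Since $|z|^2=1-\rho^2/R^2$, we have $|v-\langle z,v\rangle z|\le N$ and $\rho|v|\le RN$. Hence $|\langle T_\pm^\rho(u),v\rangle|\le R(3|P|+4N)$, which implies (4.1).

*2.* We have $\rho^{\alpha-1}T_\pm^\rho(u)=\rho^\alpha T^1_\pm(u/\rho)$, where $T^1_\pm$ is given by the same formula with $\rho=1$. This rescaling preserves the constant of $\alpha$-smoothness, and all derivatives of $T_\pm^1$ of positive order are bounded.

*3.* With $q:=2u_1-R$, we have
$$f_\pm(u,0)=\rho^2-q^2+\rho(u_1\pm u_2). \tag{4.2}$$
The function $q$ vanishes at the two points $u^\pm:=\big(\tfrac12,\pm\sqrt{3/4-\rho^2}\,\big)$. Giving them equal weights in (2.1), we get $\psi(0)\ge\rho/2$.

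If $u_1<0$, then $\min_\pm f_\pm\le\rho^2$. If $u_1\ge0$, then $R\le u_1+|u_2|+\rho$, that is, $u_1-|u_2|\le q+\rho$. Thus
$$\min_\pm f_\pm\le2\rho^2+\rho q-q^2\le9\rho^2/4.\qquad\square$$

The second family is one-dimensional, so its rows are gradients. Let $p(s):=-e^{-1/(2-s)}$ for $s<2$, and $p(s):=0$ for $s\ge2$.

**Proposition 3.** Let $\alpha>0$ and $0<\rho\le1/2$. On $[0,1]$ put
$$H_1(u):=\rho^\alpha p(u/\rho),\qquad H_2(u):=\rho^{\alpha+1}(u-2).$$
These functions are $\alpha$-smooth with a constant independent of $\rho$, and $H_i^2\le4\rho^{\alpha+1}H_i'$. The problem with rows $H_1,H_2$ satisfies $\psi(0)\ge\rho^{\alpha+1}/6$ and $\theta(0)\le4\rho^{\alpha+2}$.

**Proof.** On $[0,\infty)$ the function $p$ and all its derivatives are bounded, and $p^2\le|p|\le4p'$. This gives the first two claims for $H_1$. For $H_2$ they are immediate.

We have $f_1(u,0)=0$ for $u\ge2\rho$, and $f_2(u,0)\le4\rho^{\alpha+2}$ for $u\le2\rho$. This bounds $\theta(0)$. Finally, both $f_i(\cdot,0)$ are nonnegative, $f_1(\rho,0)=\rho^{\alpha+1}/e$ and $f_2(1,0)=\rho^{\alpha+1}$. The bound for $\psi(0)$ follows by giving equal weights to $\rho$ and $1$ in (2.1). □

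**Lemma 4.** Let $Y\subseteq U$ be compact boxes with nonempty interior and $0\in Y$, and let $\alpha=k+\beta>0$. Let $H_1^\rho,H_2^\rho$ be $C^\infty$ operators on $U$ such that, as $\rho\to0$:

i) they are $\alpha$-smooth with a fixed constant $M$, and their derivatives of orders $0,\dots,k$ tend to zero uniformly;

ii) $\langle H_i^\rho(u),v\rangle^2\le\varepsilon_\rho\langle\nabla H_i^\rho(u)v,v\rangle$ for all $u\in U$ and all $v$, where $0<\varepsilon_\rho\to0$.

Let $\theta^\rho$ and $\psi^\rho$ be the values of $\theta(0)$ and $\psi(0)$ for these two rows on $Y$. Then there is an operator with three rows, monotone and $\alpha$-smooth on $U\times[-1,2]$, and there are $\rho_j\to0$ and $y_j\in X:=Y\times[0,1]$, such that
$$\theta(y_j)\le\theta^{\rho_j},\qquad\psi(y_j)\ge\psi^{\rho_j}/3 .$$
If the $H_i^\rho$ are gradients, the rows can be chosen to be gradients. If the derivatives of $H_i^\rho$ of every order tend to zero uniformly, the rows can be chosen to be $C^\infty$.

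**Proof.** Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in $(1,4)$, and equal to 1 on $[2,3]$. The functions $\chi_j(s):=\chi(4^js)$, $j\ge1$, have disjoint supports. For a number $\rho_j$ to be chosen, write $H:=H_i^{\rho_j}$ and put
$$W_{ij}(u,s):=(\chi_j(s)^2H(u),\,0).$$
In the gradient case, write $H=\nabla\phi$ with $\phi(0)=0$, and put instead $W_{ij}:=\nabla(\chi_j^2\phi)$. Define
$$F_i(u,s):=(0,\,s-2)+\sum_{j\ge1}W_{ij}(u,s)\quad(i=1,2),\qquad F_3:=(0,1).$$
For fixed $j$, each of the following conditions holds once $\rho_j$ is small enough. We choose $\rho_j\le1/j$ satisfying all of them.

(a) *The derivatives of $W_{ij}$ of orders $0,\dots,k$ are bounded by $4^{-j}/\Delta$, and $\psi^{\rho_j}\le4^{-j}$.* This follows from i). In the $C^\infty$ case we impose the same bound up to order $j$.

(b) *$W_{ij}$ is $\alpha$-smooth with constant $M+1$.* Indeed, in the Leibniz formula for $\nabla^kW_{ij}$, the term $\chi_j^2\nabla^kH$ has Hölder constant at most $M+o(1)$. By i), the Lipschitz constants of all the other terms tend to zero.

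(c) *The Jacobian of $(0,s-2)+W_{ij}$ is positive semidefinite.* Indeed, its quadratic form at $(v,\sigma)$ is
$$\chi_j^2\langle\nabla Hv,v\rangle+2a\chi_j\chi_j'\sigma\langle H,v\rangle+(1+b)\sigma^2,$$
where $(a,b)=(1,0)$, or $(a,b)=(2,(\chi_j^2)''\phi)$ in the gradient case. By ii), this is at least $[1+b-4\varepsilon_{\rho_j}(\chi_j')^2]\sigma^2$, and the bracket tends to 1 uniformly as $\rho_j\to0$.

By (a), the series converges in $C^k$, or in $C^\infty$ in the last case. At any two given points, all but at most two summands vanish together with their derivatives. Hence $F_i$ is $\alpha$-smooth by (b). By (c), the partial sums are monotone, and so is their limit. In the gradient case the potentials converge as well.

Put $s_j:=3\cdot4^{-j}$ and $y_j:=(0,s_j)$. Let $x=(u,s)\in X$, so that $f_3(x,y_j)=s_j-s$. There are three cases.

- If $s>s_j$, then $f_3(x,y_j)<0$.
- If $s<2\cdot4^{-j}$, at most one summand is nonzero at $x$, and its index is at least $j$. By (a), $f_1(x,y_j)\le4^{-j}-(2-s)(s_j-s)\le0$.
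- If $2\cdot4^{-j}\le s\le s_j$, then
$$f_i(x,y_j)=-\langle H_i^{\rho_j}(u),u\rangle-(2-s)(s_j-s),\qquad i=1,2. \tag{4.3}$$

It follows that $\theta(y_j)\le\theta^{\rho_j}$.

Finally, let $u$ be a random vector attaining $\psi^{\rho_j}$ in (2.1), and let $s:=s_j-\psi^{\rho_j}/3$. By (a), formula (4.3) applies. All three means $\mathbb Ef_i((u,s),y_j)$ are then at least $\psi^{\rho_j}/3$. □

**Theorem 3.**

1. Let $\alpha>0$ and let $\gamma$ be an entry of the table in Sect. 1. The corresponding class contains a problem with $n\le3$, $\ell\le3$ and $K=X$ a box, for which there are $c>0$ and points $y_j$ with
$$0<\theta(y_j)\to0,\qquad\psi(y_j)\ge c\,\theta(y_j)^\gamma .$$
For the entry $2/3$, two polynomial rows of degree two suffice.
2. There is a $C^\infty$ operator with three rows, monotone on a neighbourhood of a box in $\mathbb R^3$, for which $\psi/\theta$ is unbounded on $\{\theta>0\}$.
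3. The order $d^2/\log^2d$ in part 3 of Theorem 2 is optimal, already for $n=1$ and $\ell=2$.

**Proof.** In each example $\psi$ is positive at the points considered, so $\theta$ is positive there by Remark 2.

*1.* We distinguish four cases.

*First two lines, $\alpha\le1$.* The map $G^0$ is monotone and Lipschitz on $\mathbb R^2$, being the limit of the maps $G^\rho$. On $X:=[-1,1]^2\times[0,1]$ take
$$F_\pm(u,s):=\big(G^0(u)-s(1,\pm1),\ u_1\pm u_2\big).$$
Each row is the sum of $(G^0(u),0)$ and a skew-symmetric linear map, so it is monotone on $\mathbb R^3$. At $y=(0,0,\rho)$,
$$f_\pm=\rho(u_1\pm u_2)-q^2,\qquad q:=2u_1-|u| .$$
The points $u=(1/2,\pm\sqrt3/2)$ give $\psi(y)\ge\rho/2$. If $u_1<0$, then $\min_\pm f_\pm\le0$. If $u_1\ge0$, then $u_1-|u_2|\le q$. Hence $\theta(y)\le\rho^2/4$.

*Second line with $\alpha>1$, and first line with $1<\alpha\le2$.* Apply Lemma 4 to $\rho^{\alpha-1}T^\rho_\pm$, with $Y:=[-1,1]^2$ and $U:=[-2,2]^2$. These maps are $O(\rho^{\alpha-1})$ on $U$, and their derivatives of order $i\ge1$ are $O(\rho^{\alpha-i})$. Together with Proposition 2, this gives i). By (4.1), ii) holds with $\varepsilon_\rho=225\rho^{\alpha-1}$. We obtain
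$$\psi(y_j)\ge\rho_j^\alpha/6,\qquad\theta(y_j)\le9\rho_j^{\alpha+1}/4 .$$

*First line, $\alpha>2$.* Let $X:=[0,1]^3$, $a_1:=(2,-1)$, $a_2:=(-1,2)$, and
$$G(u):=(2u_1u_2-u_2^2,\ 2u_1u_2-u_1^2),\qquad F_i(u,s):=\big(G(u)-sa_i,\ \langle a_i,u\rangle\big).$$
The symmetric part of $\nabla F_i$ is $\operatorname{diag}(2u_2,2u_1,0)$, so $F_i$ is monotone on $X$. At $y=(0,0,\rho)$,
$$f_i=\rho\langle a_i,u\rangle-u_1u_2\,\sigma,\qquad\sigma:=u_1+u_2 .$$
The points $u=(1,0)$ and $u=(0,1)$ give $\psi(y)\ge\rho/2$. If both $f_i$ are positive, then $0<\langle a_1,u\rangle\langle a_2,u\rangle=9u_1u_2-2\sigma^2$. In that case
$$\min_if_i\le\frac{f_1+f_2}2\le\frac{\rho\sigma}2-\frac{2\sigma^3}9\le\rho^{3/2}.$$
Thus $\theta(y)\le\rho^{3/2}$.

*Third line.* Apply the gradient case of Lemma 4 to the family of Proposition 3, with $Y=U=[0,1]$. Its derivatives of order $i\le k$ are $O(\rho^{\alpha-i})$, so i) holds. We obtain $\psi(y_j)\ge\rho_j^{\alpha+1}/18$ and $\theta(y_j)\le4\rho_j^{\alpha+2}$.

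*2.* Apply the $C^\infty$ case of Lemma 4 to $e^{-1/\rho}T^\rho_\pm$, with $Y:=[-1,1]^2$ and $U:=[-2,2]^2$. By Proposition 2, $\psi(y_j)/\theta(y_j)\ge2/(27\rho_j)\to\infty$.

*3.* For large $N$ put $t:=(5\log N/N)^2$. On $X:=[0,1]$ take
$$F_1(x):=\int_t^x\mathcal T_N\Big(\frac{1+t-2s}{1-t}\Big)^2ds,\qquad F_2(x):=-1 .$$
These are nondecreasing polynomials of degree at most $2N+1$. Since $f_2(x,0)=x$, and $f_1(x,0)\le0$ for $x\ge t$, we have $\theta(0)\le t$.

The integrand is at most 1 on $[t,1]$, so $f_1(1,0)\ge-1$. For $s\le3t/4$ the argument of $\mathcal T_N$ is at least $1+t/2$. There the integrand is at least
$$\tfrac14(1+\sqrt t)^{2N}\ge\tfrac14e^{N\sqrt t}=\tfrac14N^5 .$$
Hence $f_1(t/2,0)\ge t^2N^5/32\ge2$ for large $N$. Giving equal weights to $t/2$ and $1$ in (2.1), we get $\psi(0)\ge1/2$. Therefore $\psi(0)/\theta(0)\ge N^2/(50\log^2N)$. □

The Lagrangian relaxation of the constraints causes the same loss, even for a scalar variational inequality with one linear constraint.

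**Example 1.** Let $\ell=m=1$, $\alpha\ge1$, $X:=[-1,1]^2$, $g(u):=u_1-u_2$ and $F:=\rho^{\alpha-1}T_+^\rho$. Slater's condition holds. The mean of $g$ over the points $u^\pm$ is $1/2$, so (2.1) and (4.2) give $\psi(0)\ge\rho^\alpha/2$.

At a point of $K$, either $u_1+u_2\le0$ or $|u_2|\le u_1$. In the second case $q+\rho\ge(2-\sqrt2)u_1$, and so $u_1+u_2\le4(q+\rho)$. By (4.2), $\theta(0)\le9\rho^{\alpha+1}$. Since $L$ stays bounded as $\rho\to0$, the exponent $\alpha/(\alpha+1)$ in the uniform estimate (3.4) is optimal already for $\ell=m=1$.

**Remark 3.** Propositions 2 and 3 show that two criteria suffice for the optimality of (3.4). The third criterion in Lemma 4 serves only to produce a single operator. We do not know whether it can always be avoided. We also leave open the growth in $d$ of the best constant in part 2 of Theorem 2.
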